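# Statistical and computational limits of regional inference for censored quantile regression

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Censored data; computational lower bound; minimax testing; quantile regression; rank score.

*MSC 2020:* Primary 62N03; secondary 62C20, 68Q17.

**Abstract:** Censored regression rank scores are used to test for an effect over a quantile region after adjusting for covariates. We ask how many covariates any test can adjust for. We consider a randomized trial with $n$ subjects, a linear quantile model in $p$ covariates, bounded densities, and conditionally independent censoring. If the censoring law is the same in both arms, the smallest detectable regional effect has order $n^{-1/2}$, even for $p$ nearly as large as $n$. If it may differ, the smallest detectable effect is $n^{-1/2}+p/n$ up to logarithms, so root-$n$ inference ends at $p\approx\sqrt n$. The upper bound is attained by a balanced rank score that uses no smoothness and no regression model for censoring. Polynomial-time tests fare much worse. Under a standard lattice assumption, none can improve on the order $\sqrt{p/n}$ by a power of $n$. This holds even in the accelerated failure time model with Gaussian covariates, where that order is attained.

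## 1. INTRODUCTION

The regression quantiles of Koenker & Bassett (1978) allow a treatment to act differently on short and long survival times. Their duals, the regression rank scores of Gutenbrunner & Jurečková (1992), give tests of such effects after adjustment for other covariates. For right-censored outcomes, Portnoy (2003), Peng & Huang (2008), and Huang (2010) estimated the coefficient process of a globally linear model. Sun & He (2022) then defined rank scores for censored observations by redistribution of mass, and used them to test for an effect over a quantile region. Their theory takes the number of covariates $p$ to be fixed.

Censoring changes the role of the covariates. In a randomized trial with complete data, a poor adjustment costs only power. With censored data, the covariates are what make censoring independent of survival, so a poor adjustment costs validity. There is therefore good reason to include many of them.

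The available results for large $p$ give sufficient conditions for particular procedures. He et al. (2022) obtained the estimation rate $\sqrt{p/n}$, up to logarithms, under Lipschitz densities, with valid inference when $p$ is a small power of $n$. Fei et al. (2023) assumed sparsity. For complete data, Bradic & Kolar (2017) and Jacobson, Ham & Sherwood (2026) developed penalized rank scores, and Jiang & Wang (2026) studied how to combine rank scores across levels for fixed $p$. The lower bounds of Robins & Ritov (1997) and Robins et al. (2009) concern outcome regressions that are nonparametric in the covariates, and they do not apply to a linear model.

In this article, we determine what regional inference can achieve under a linear quantile model with bounded densities. There are two main results.

First, the minimax detection boundary is $n^{-1/2}+p/n$, up to logarithms. Hence a condition of the form $p^2\lesssim n$ is necessary for root-$n$ power, whatever bias correction or bootstrap is used. The term $p/n$ disappears if censoring does not depend on the treatment.

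Second, under a lattice assumption, polynomial-time tests cannot detect effects below $\sqrt{p/n}$ by a power of $n$. This is the rate at which the whole nuisance vector is estimated. Thus root-$n$ inference on one randomized treatment is intractable as soon as $p$ grows like any power of $n$. To our knowledge, neither limit was previously known for a censored linear model.

Both limits have the same source. A censored rank depends on whether a censoring time falls just before or just after the nearby failure times. An error in the fitted hyperplanes scrambles this order, and the result can look like a treatment effect.

Section 2 sets up the problem, constructs the test, and states the results. Section 3 presents the example behind the computational bound, and Section 4 concludes. Proofs are in the Appendix.

## 2. METHODOLOGY AND MAIN RESULTS

### 2.1. Problem Setting

Let $(x_i,z_i,T_i,C_i)$, $i=1,\ldots,n$, be independent copies of $(x,z,T,C)$. The vector $x\in\mathbb R^p$ includes an intercept. The treatment $z\in\{0,1\}$ is a fair coin independent of $x$, and $T$ and $C$ are independent given $(x,z)$. We observe $x_i$, $z_i$, $Y_i=\min(T_i,C_i)$, and $\Delta_i=\mathbb I(T_i\le C_i)$. Times may be on a logarithmic scale.

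Fix $0<\tau_a<\tau_b<\tau_U<1$. Let $F_z(\cdot|x)$ and $Q_z(\cdot|x)$ be the conditional distribution and quantile functions of $T$. We assume
$$Q_z(\tau|x)=x^T\beta_z(\tau),\qquad 0<\tau\le\tau_U,\quad z=0,1. \tag{1}$$
This is the model of Sun & He (2022) with nuisance covariates $x$ and tested covariates $zx$. We test $H_0:F_1=F_0$ against
$$H_1(\rho):\quad Q_1(\tau|x)-Q_0(\tau|x)\ge\rho\,\mathbb I(\tau_a\le\tau\le\tau_b)\quad\text{for all }x\text{ and }\tau\in(0,1).$$

The following conditions are in force throughout. The constant $K$ is fixed and sufficiently large in terms of $\tau_a,\tau_b,\tau_U$.

**(C1)** In both arms, $T$ has a conditional density $f_z(t|x)\le K$, and $f_z(t|x)\ge1/K$ for $Q_0(\tau_a|x)\le t\le Q_0(\tau_b|x)$.

**(C2)** On $(-\infty,Q_z(\tau_U|x)]$, $C$ has a conditional hazard rate that is at most $K$ times that of $T$.

**(C3)** $\mathbb E\|x\|^2\le n$ and $\|\beta_z(\tau)\|\le n/\tau$.

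Condition (C1) requires no continuity. Condition (C2) is a pointwise form of Condition C4 of Huang (2010). Subject to it, censoring may depend on $(x,z)$ in any way. It implies that $\mathbb P(Y>t|x,z)\ge\kappa:=(1-\tau_U)^{1+K}$ for $t\le Q_z(\tau_U|x)$. Condition (C3) is used only to discretize the coefficients, and nothing else is assumed about the design.

Fix $\alpha\in(0,1/2)$. The *detection boundary* $\rho_n^*$ is the infimum of those $\rho$ for which some test has size at most $\alpha$ throughout $H_0$ and power at least $1-\alpha$ throughout $H_1(\rho)$. The constants hidden in $\lesssim$ and $\asymp$, and the large constants $A_1,A_2,A_3$ below, depend only on $K,\tau_a,\tau_b,\tau_U,\alpha$.

### 2.2. Balanced Censored Regression Rank Scores

We first fit a family of cumulative hazards in each arm. Let $\mathbb P_n$ denote the average over the first $\lfloor n/2\rfloor$ subjects, and put
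$$\delta_n=\frac{p\log n}{n},\qquad J=\lfloor\log_2n\rfloor,\qquad M=2^J,\qquad \eta=\frac{-\log(1-\tau_b)}{M},\qquad s_k=k\eta.$$
Let $\mathbb B$ be the set of vectors in $n^{-6}\mathbb Z^p$ of norm at most $n^3$, so that $\log|\mathbb B|\lesssim p\log n$. Let $\mathcal H$ consist of the sets $\{x:x^Tb>x^Tb'\}$, for $b,b'\in\mathbb B$, and their complements.

A *scaffold* $\gamma$ of depth $j\in\{1,\ldots,J\}$ assigns a vector $\gamma(k)\in\mathbb B$ to each positive multiple $k\le M$ of $2^{J-j}$. It is a guess at $2^j$ of the quantile hyperplanes. The only scaffold of depth 0 is the empty one, $\emptyset$. The *parent* $\gamma^-$ is the restriction of $\gamma$ to depth $j-1$.

Consecutive multiples $k_0<k_1$ of $2^{J-j}$ in $[0,M]$ define a block. Its floor is $t^-(x)=x^T\gamma(k_0)$, or $-\infty$ if $k_0=0$. Its ceiling is $t^+(x)=x^T\gamma(k_1)$, or $+\infty$ if $j=0$. Given $b_1,\ldots,b_M\in\mathbb B$, define for $k_0<k\le k_1$
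$$t_k(x)=\operatorname{median}\{t^-(x),\,x^Tb_k,\,t^+(x)\},$$
$$\Xi_k=\Delta\,\mathbb I\{t^-(x)<Y\le t_k(x)\}-\eta\sum_{k_0<l<k}\mathbb I\{Y>t_l(x)\}.$$
For each arm $z'$ and each scaffold $\gamma$ of depth $j$, choose $b_1,\ldots,b_M$ so that
$$\left|\mathbb P_n\{\mathbb I(z=z',\,x\in H)\,\Xi_k\}\right|\le A_1\left\{\sqrt{2^{-j}\delta_n\mathbb P_n(H)}+\delta_n\right\}\quad\text{for all }H\in\mathcal H\text{ and all }k. \tag{2}$$
If this is impossible, choose them arbitrarily. The fitted cumulative hazard in that arm is
$$\hat\Lambda_\gamma(t|x)=\eta\,\#\{k\le M:t_k(x)<t\}.$$

The inequalities (2) are the equations of Peng & Huang (2008), with halfspaces as instruments, restarted in each block. A correct scaffold gives a fit whose accuracy improves with its depth. Portnoy (2012) used a related dyadic conditioning of regression quantiles for strong approximation.

Let $\hat b$ be the depth-0 vector $b_k$ of the control arm for which $1-e^{-s_k}$ is nearest to $\tau_*=(\tau_a+\tau_b)/2$. Each subject in the second half of the sample receives a threshold
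$$\theta_i=x_i^T\hat b+U_i,\qquad U_i\sim U(-\omega,\omega)\text{ independently},\qquad \omega=\frac{\tau_b-\tau_a}{8K}.$$
Using the fits from arm $z_i$, put
$$R_{i\gamma}(t)=\exp\{\hat\Lambda_\gamma(t|x_i)-\hat\Lambda_\gamma(\theta_i|x_i)\},\qquad t\le\theta_i.$$
This is the share of its mass that an observation censored at $t$ passes beyond $\theta_i$.

Choose $-\infty=u_0<\cdots<u_m=\theta_i$ so that every $R_{i\gamma}$ is constant on each $(u_{l-1},u_l]$. For weights $1=W_0\le W_1\le\cdots\le W_m\le1/\kappa$ and a step function $h$ on this partition, define
$$B_i(h)=\sum_{l=1}^m h(u_l)\left\{W_l\,\mathbb I(\Delta_i=0,\ u_{l-1}<Y_i\le u_l)-(W_l-W_{l-1})\,\mathbb I(Y_i>u_{l-1})\right\}.$$
The partition and the weights depend on $i$, and $|B_i(h)|\le(2/\kappa)\sup|h|$. The *balanced rank score* is
$$\hat a_i=W_m\,\mathbb I(Y_i>\theta_i)+B_i(R_{i\emptyset}). \tag{3}$$

With $W\equiv1$, formula (3) is the redistribution-of-mass score of Sun & He (2022). With $W$ equal to the inverse censoring survival function, it has the augmented form of Robins & Rotnitzky (1992). That function cannot be estimated under our assumptions, so we choose $W$ in another way.

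### 2.3. Test Statistic

For $\gamma$ of depth $j\ge1$, let $h_{i\gamma}$ be $2^j(R_{i\gamma}-R_{i\gamma^-})/A_2$, truncated to $[-1,1]$. Put
$$V_{i\gamma}=h_{i\gamma}(Y_i)^2\,\mathbb I(\Delta_i=0,\ Y_i\le\theta_i),\qquad \pi_\gamma=J^{-1}|\mathbb B|^{-2^j}.$$
Each arm has a potential
$$\Psi=\sum_{\gamma\ne\emptyset}\pi_\gamma\cosh\Big\{\frac\kappa2\sum_iB_i(h_{i\gamma})\Big\}\exp\Big\{-\frac14\sum_iV_{i\gamma}\Big\}, \tag{4}$$
where $i$ runs over the subjects of that arm processed so far. Initially $\Psi=1$.

**Step 1:** Compute the fits and $\hat b$ from the first half of the sample.

**Step 2:** Process the second half in order. For subject $i$, look at $(x_i,z_i,\theta_i)$ but not at $(Y_i,\Delta_i)$. Choose $W$ to minimize the largest expected value of the updated $\Psi$, over all laws of $(Y_i,\Delta_i)$ with $\mathbb P(Y_i>\theta_i)\ge\kappa$. Then compute $\hat a_i$ and update $\Psi$.

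**Step 3:** Let $\mathcal T$ be the average of $(2z_i-1)\hat a_i$ over the second half. Reject $H_0$ if $\mathcal T>A_3(n^{-1/2}+p\log^3n/n)$.

Weights that balance the possible errors of an outcome fit were used by Athey, Imbens & Wager (2018) and Hirshberg & Wager (2021). The sequential minimax choice in Step 2 follows Blackwell (1956) and Vovk, Takemura & Shafer (2005). The scaffolds make these ideas effective without smoothness. They split the fitting error into pieces of squared size about $2^{-j}p/n$ and complexity about $2^jp$, and each piece then costs about $p/n$.

### 2.4. The Detection Boundary

**Theorem 1.** *Suppose $p\log^3n=o(n)$. There is a constant $A$ such that, for large $n$, the test of Section 2.3 has size at most $\alpha$ throughout $H_0$, and power at least $1-\alpha$ throughout $H_1(\rho)$ whenever*
$$\rho\ge A\left(n^{-1/2}+\frac{p\log^3n}{n}\right).$$

**Theorem 2.** *For $p\le n$ and large $n$,*
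$$\rho_n^*\gtrsim n^{-1/2}+\frac{p}{n\log^3n}.$$

The design used for the second term in Theorem 2 consists of the main effects of about $\log n$ categorical factors. The next result shows that this term is caused by censoring.

**Proposition 1.** *Suppose $p\log^3n=o(n)$, and restrict both hypotheses to laws under which $C$ is independent of $z$ given $x$. Then $\rho_n^*\asymp n^{-1/2}$.*

### 2.5. Polynomial-Time Tests

The test of Theorem 1 enumerates exponentially many scaffolds. We now show that no efficient substitute exists, even when the covariates act as in an accelerated failure time model:

**(C4)** $x=(1,w)$, where $w$ has mean 0, covariance $I$, and $\mathbb E(w^Tv)^4\le K$ for unit vectors $v$. For some $b$, the error $T-w^Tb$ is independent of $w$ given $z$.

As in Berthet & Rigollet (2013), we argue by reduction from a problem believed to be hard. In the *continuous learning with errors* problem, one observes independent pairs $(w_i,t_i)$ with $w_i\sim N(0,I_k)$ and $t_i\in[0,1)$. In the uniform case, $t_i$ is uniform and independent of $w_i$. In the planted case,
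$$t_i=\sqrt k\,w_i^Tv+\nu_i \pmod 1,\qquad \nu_i\sim N(0,1/400),$$
where $v$ is a single uniformly random unit vector.

**(H)** For every polynomially bounded number of pairs and every randomized polynomial-time algorithm, the acceptance probabilities in the two cases differ by $o(1)$ as $k\to\infty$.

In the normalization of Bruna et al. (2021), the parameters are $\gamma=\sqrt{2\pi k}$ and $\beta=\sqrt{2\pi}/20$. For $\gamma\ge2\sqrt k$, $\beta\in(0,1)$, and polynomially bounded $\gamma/\beta$, they proved that an efficient distinguisher gives an efficient quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Gupte, Vafa & Vaikuntanathan (2022) gave reductions from ordinary learning with errors. As is customary, we ignore the finite precision of real numbers.

**Theorem 3.** *Assume (H). Fix $\epsilon>0$, and let $n^\epsilon\le p=o(n)$ and $\rho=n^{-\epsilon}\sqrt{p/n}$. Restrict both hypotheses to laws satisfying (C4). Every randomized polynomial-time test of size at most $\alpha$ throughout $H_0$ has minimum power at most $\alpha+o(1)$ over $H_1(\rho)$. This remains true if $w$ is known to be standard normal and $C$ is known to follow a linear quantile model.*

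**Proposition 2.** *Under (C4), with $p=o(n)$, there are a constant $A$ and a polynomial-time test that, for large $n$, has size at most $\alpha$ and power at least $1-\alpha$ whenever $\rho\ge A\sqrt{p/n}$.*

For example, take $p=n^{0.4}$ under (C4). Effects of order $n^{-1/2}$ are detectable, but the best order available in polynomial time is $n^{-0.3+o(1)}$.

## 3. AN EXAMPLE: CENSORING THAT IMITATES A TREATMENT EFFECT

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function, and let $\ell>0$ be small. Take $w\sim N(0,I_{p-1})$ and
$$T=w^Tb+e,\qquad C=w^Tb+e',\qquad \|b\|\le n/2,$$
with $(e,e')$ independent of $w$ given $z$. Define
$$q_z(u,u')=\left(1+\tfrac12\cos2\pi u\right)\left(1-\tfrac z2\sin2\pi u'\right).$$
Under the law $P_{0,b}$, the pair $(e,e')$ has density proportional to $\phi(e)\phi(e')q_z(e/\ell,e'/\ell)$. The errors are independent, the law of $e$ does not depend on $z$, and the ratio of their hazards is at most 9. Hence $P_{0,b}$ lies in $H_0$ and satisfies (C1)–(C4).

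If $b$ is known only to an accuracy much coarser than $\ell$, the common phase of the two oscillations is lost. Averaging $q_z(u-t,u'-t)$ over $t\in[0,1]$ gives the blurred density
$$\phi(e)\phi(e')\left\{1-\frac z8\sin\frac{2\pi(e'-e)}{\ell}\right\}. \tag{5}$$
Censoring is dependent under (5). As in Tsiatis (1975), the censored observations can then be explained by independent censoring and a different survival law. We compute that law.

Put $\Gamma(e)=\int_0^\infty\phi(e+v)\sin(2\pi v/\ell)\,dv$. Under (5), failures and censorings have subdensities $\phi(\bar\Phi-z\Gamma/8)$ and $\phi(\bar\Phi+z\Gamma/8)$. The function $\Gamma$ satisfies
$$|\Gamma(e)-\Gamma(-e)|\le \exp(-2\pi^2/\ell^2),\qquad 0\le\Gamma(|e|)\le\bar\Phi(e),\qquad \Gamma(e)=\frac{\ell\,\phi(e)}{2\pi}+O(\ell^2).$$
The first bound holds because $\Gamma(e)-\Gamma(-e)$ is the same integral taken over the whole line. The second uses that $\phi$ decreases on $[0,\infty)$. The third follows, uniformly in $e$, from two integrations by parts.

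Under the law $P_{1,b}$, let $e$ and $e'$ be independent, with respective hazard rates
$$\frac{\phi(t)}{\bar\Phi(t)}\left\{1-\frac{z\,\Gamma(|t|)}{8\bar\Phi(t)}\right\}\qquad\text{and}\qquad\frac{\phi(t)}{\bar\Phi(t)}\left\{1+\frac{z\,\Gamma(|t|)}{8\bar\Phi(t)}\right\}.$$
Both lie between $7/8$ and $9/8$ times the normal hazard, so (C1)–(C4) hold. The at-risk probability is $\bar\Phi^2$, and the subdensities are $\phi(t)\{\bar\Phi(t)\mp z\Gamma(|t|)/8\}$. One censored observation from $P_{1,b}$ is therefore within total variation distance $\exp(-2\pi^2/\ell^2)$ of one from (5).

Under $P_{1,b}$, treatment lowers the cumulative hazard of $e$ at $t$ by
$$\frac18\int_{-\infty}^t\frac{\phi(v)\,\Gamma(|v|)}{\bar\Phi(v)^2}\,dv.$$
This is nonnegative for all $t$, and it is $\gtrsim\ell$ between the $\tau_a$ and $\tau_b$ normal quantiles. Since the densities are bounded, $P_{1,b}\in H_1(\rho)$ for some $\rho\asymp\ell$. Theorem 3 is proved by showing that an efficient test cannot separate $P_{0,b}$ from $P_{1,b}$ when $\ell$ is slightly below $\sqrt{p/n}$.

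*Remark 1.* Multiply both trigonometric terms in $q_z$ by $\ell$. All error densities then have bounded derivatives, as Sun & He (2022) assume, and the effect has order $\ell^3$. The reduction in the Appendix is unchanged. Under (H), polynomial-time tests then fail at $\rho=n^{-\epsilon}(p/n)^{3/2}$, so this amount of smoothness cannot give root-$n$ inference beyond $p=n^{2/3+o(1)}$.

## 4. CONCLUDING REMARKS

With treatment-dependent censoring and bounded densities, root-$n$ regional inference is possible up to about $\sqrt n$ covariates and impossible beyond. Under (H), it is out of reach of polynomial-time tests for every polynomially growing $p$. Smoothness assumptions in high-dimensional censored regression therefore have a computational role. For $p$ polynomially below $\sqrt n$, the data support root-$n$ inference without them, but efficient algorithms need some additional assumption.

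These are worst-case results. The least favourable laws vary with $n$, so there is no conflict with limit theorems for a fixed smooth law. The bounds in Theorems 1 and 2 differ by logarithms. The alternatives in Theorem 2 involve treatment-by-covariate interactions, and we have not determined the boundary for unrestricted tests under (C4). Proposition 2 is proved only under (C4), so the full model may be harder still for polynomial-time tests.

## APPENDIX: PROOFS

Throughout, $n$ is large, and all $O_p$ statements are uniform over the laws considered.

### A.1. Upper Bounds

By (C3), conditioning the covariate law on $\|x\|\le n^2$ changes the law of the sample by at most $n^{-2}$ in total variation. In this subsection we may therefore assume $\|x\|\le n^2$.

Fix an arm and suppress $z$. Let $\Lambda(t|x)$ be the cumulative hazard of $T$. Put $S=-\log(1-\tau_U)$, $L=\min(\Lambda,S)$, and $y_s(x)=Q(1-e^{-s}|x)$. Conditional independence gives
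$$\mathbb P(\Delta=1,\ Y\le t\,|\,x)=\int_0^{\Lambda(t|x)}\mathbb P(Y>y_s\,|\,x)\,ds,\qquad t\le y_S(x), \tag{A1}$$
and the integrand lies in $[\kappa,1]$.

For $1\le k\le M'=\lfloor S/\eta\rfloor-1$, let $\bar\beta_k\in\mathbb B$ be nearest to $\beta(1-e^{-s_k})$. By (C1) and (C3),
$$|\Lambda(x^T\bar\beta_k|x)-s_k|\lesssim n^{-3}.$$
Since $\eta\asymp1/n$, the values $x^T\bar\beta_k$ increase with $k$. Let $\gamma_j$ be the scaffold of depth $j$ formed from the $\bar\beta_k$. For the fit based on $\gamma_j$, write
$$d_k(x)=L(t_k(x)|x)-s_k,\qquad D_j=\hat\Lambda_{\gamma_j}-\Lambda,\qquad \chi_j^2=2^{-j}\delta_n\log n.$$
Note that $\eta\lesssim\chi_j$. Norms and expectations in the next lemma refer to a new observation.

**Lemma 1.** *With probability at least $1-1/n$, for all $0\le j\le J$,*
$$\max_k\|d_k\|_2\lesssim\chi_j,\qquad \sup_x\sup_{t\le y_{s_M}(x)}|D_j(t|x)|\lesssim2^{-j},\qquad \int_0^{s_M}\mathbb E\,D_j(y_s|x)^2\,ds\lesssim\chi_j^2 .$$

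*Proof.* Each $t_k$ lies in its block, so $|d_k|\lesssim2^{-j}$. This gives the second bound. Also, $T$ falls in any given block with conditional probability $\lesssim2^{-j}$.

Apply Bernstein's inequality to $\mathbb I(x\in H)$, and to its products with the arm indicator and each indicator appearing in $\Xi_k$. For the scaffolds $\gamma_j$, each such function is determined by $H$, a block, and one vector of $\mathbb B$. There are $e^{O(p\log n)}$ of them. Thus, with probability at least $1-1/n$, we have $\mathbb P_n(H)+\delta_n\asymp\mathbb P(H)+\delta_n$, and the average in (2) differs from its expectation by
$$\lesssim\sqrt{2^{-j}\delta_n\mathbb P(H)}+\delta_n,$$
for all $j$, $H$, $k$, and $b_1,\ldots,b_M$. We work on this event.

Define
$$m_k=\mathbb P(\Delta=1,Y\le t_k|x)-\mathbb P(\Delta=1,Y\le y_{s_k}|x),\qquad r_l=\mathbb P(Y>t_l|x)-\mathbb P(Y>y_{s_l}|x).$$
Replacing the integral of the monotone function in (A1) by a Riemann sum gives
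$$\mathbb E(\Xi_k|x)=m_k-\eta\sum_{k_0<l<k}r_l+O(1/n). \tag{A2}$$
By (A1), $m_kd_k\ge\kappa d_k^2$. If $t_l\le y_S$, then (C2) gives $|r_l|\le(1+K)|d_l|$. Otherwise $|r_l|\le1\le|d_l|/(S-s_M)$.

The choice $b_k=\bar\beta_k$ makes (A2) of order $1/n$, so it satisfies (2) when $A_1$ is large. The selected vectors therefore satisfy (2) as well, and
$$|\mathbb E\{\mathbb I(x\in H)\,\Xi_k\}|\lesssim\sqrt{2^{-j}\delta_n\mathbb P(H)}+\delta_n,\qquad H\in\mathcal H. \tag{A3}$$

Clip $\eta\,\#\{l\le M':x^T\bar\beta_l<x^Tb_k\}$ to $[s_{k_0},s_{k_1}]$, with no upper clipping if $j=0$, and subtract $s_k$. Call the result $g_k(x)$. Then $g_k/\eta$ is an integer and $|g_k-d_k|\lesssim\eta$. Because the $x^T\bar\beta_l$ are ordered, the sets $\{g_k\ge l\eta\}$ and $\{g_k\le-l\eta\}$, $l\ge1$, belong to $\mathcal H$. The Cauchy–Schwarz inequality gives
$$\sum_{l\ge1}\eta\sqrt{\mathbb P(|g_k|\ge l\eta)}\le\Big\{\sum_l l\eta^2\,\mathbb P(|g_k|\ge l\eta)\Big\}^{1/2}\Big(\sum_{l\le M'}\frac1l\Big)^{1/2}\lesssim\|g_k\|_2\sqrt{\log n}.$$
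Summing (A3) over these $O(2^{-j}/\eta)$ sets, we obtain
$$|\mathbb E\,g_k\Xi_k|\lesssim\chi_j\|g_k\|_2+\chi_j^2.$$
Since $\mathbb E|\Xi_k|\lesssim2^{-j}$, the same bound holds with $d_k$ in place of $g_k$. Multiplying (A2) by $d_k$ and taking expectations now yields
$$\|d_k\|_2^2\lesssim\|d_k\|_2\Big(\chi_j+\eta\sum_{k_0<l<k}\|d_l\|_2\Big)+\chi_j^2.$$
Hence $\|d_k\|_2\lesssim\chi_j+\eta\sum_{k_0<l<k}\|d_l\|_2$, and Gronwall's inequality gives the first bound.

For the third bound, fix $x$ and $0<s\le s_M$. We have $\hat\Lambda_{\gamma_j}(y_s|x)=\eta\,\#\{k:s_k+d_k<s\}$. Suppose that $\mathbb I(s_k+d_k<s)\ne\mathbb I(s_k<s)$ for exactly $N$ indices. Then $|D_j(y_s|x)|\le(N+1)\eta$. Each of these indices has $|d_k|\ge|s-s_k|$, and the distances from $s$ to $N$ distinct grid points sum to at least $\eta(N^2-1)/4$. Therefore
$$D_j(y_s|x)^2\lesssim\eta^2+\eta\sum_k|d_k|\,\mathbb I(|s-s_k|\le|d_k|).$$
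Integrating over $s$ and $x$, and using the first bound, completes the proof. ∎

**Lemma 2.** *With the weights of Step 2, the expected updated value of $\Psi$ is at most its current value, under every law with $\mathbb P(Y_i>\theta_i)\ge\kappa$.*

*Proof.* Only $\Delta_i$ and the interval containing $Y_i$ enter the update. The admissible laws and weights thus form compact convex sets in finite-dimensional spaces. The expected update is continuous, linear in the law, and convex in $W$. By the minimax theorem, it suffices to find suitable weights for each law.

Put $\xi_l=\mathbb I(\Delta_i=0,\ u_{l-1}<Y_i\le u_l)$ and $c_l=\mathbb E(\xi_l\,|\,Y_i>u_{l-1})$. Take $W_l=\prod_{l'\le l}(1-c_{l'})^{-1}$. These weights are admissible because $\prod_l(1-c_l)\ge\mathbb P(Y_i>\theta_i)\ge\kappa$. They give
$$B_i(h)=\sum_lW_l\,h(u_l)\{\xi_l-c_l\,\mathbb I(Y_i>u_{l-1})\}.$$
For $|h|\le1$, put $y=\pm\kappa W_lh(u_l)/2$, so that $|y|\le|h(u_l)|/2\le1/2$. As in Fan, Grama & Liu (2015), we use $e^{y-y^2}\le1+y$ to get
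$$\mathbb E\left[e^{y(\xi_l-c_l)-y^2\xi_l}\,\middle|\,Y_i>u_{l-1}\right]\le e^{-yc_l}(1+yc_l)\le1.$$
Conditioning successively in $l$ shows that $\mathbb E\exp\{\pm\kappa B_i(h_{i\gamma})/2-V_{i\gamma}/4\}\le1$ for every $\gamma$ and both signs. The claim follows from (4). ∎

**Proof of Theorem 1.** Condition on the first half of the sample, and suppose that the conclusion of Lemma 1 holds in both arms. Call $x$ *good* if $|F_0(x^T\hat b|x)-\tau_*|\le(\tau_b-\tau_a)/4$, and *bad* otherwise. Lemma 1 with $j=0$ gives $\mathbb P(x\text{ is bad})\lesssim\delta_n\log n$. The number $N$ of bad subjects in the second half therefore has $\mathbb EN\lesssim p\log^2n$.

For good $x_i$, Condition (C1) implies
$$[\theta_i,\theta_i+\omega]\subset[Q_0(\tau_a|x_i),\,Q_0(\tau_b|x_i)]. \tag{A4}$$
Under either hypothesis, it follows that $\theta_i\le Q_z(\tau_b|x_i)$ in both arms. The true outcome law of a good subject is thus admissible in Lemma 2.

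*Oracle scores.*, Let $R_i^*(t)=\mathbb P(T_i>\theta_i\,|\,T_i>t,x_i,z_i,\theta_i)$, and define
$$\bar a_i=\mathbb I(Y_i>\theta_i)+\mathbb I(\Delta_i=0,\ Y_i\le\theta_i)\,R_i^*(Y_i),$$
$$a_i^*=\bar a_i+\sum_l(W_l-W_{l-1})\,\mathbb I(Y_i>u_{l-1})\{\bar a_i-R_i^*(u_{l-1})\}.$$
Condition on the earlier subjects and on $(x_i,z_i,\theta_i)$, which fixes the weights. The variable $\bar a_i$ is the conditional probability of $T_i>\theta_i$ given $(Y_i,\Delta_i)$. Independent censoring gives $\mathbb E(\bar a_i|Y_i>u)=R_i^*(u)$ for $u\le\theta_i$. Hence $a_i^*$ has conditional mean $1-F_{z_i}(\theta_i|x_i)$, whatever the weights are.

The $a_i^*$ are bounded. By Chebyshev's inequality for martingale differences, the average of $(2z_i-1)a_i^*$ is
$$\mu+O_p(n^{-1/2}),\qquad\text{where}\quad \mu=\tfrac12\,\mathbb E\{F_0(\theta_i|x_i)-F_1(\theta_i|x_i)\}.$$
Under $H_0$, $\mu=0$. Under $H_1(\rho)$ the integrand is nonnegative. For good $x_i$ we have $F_1(\theta_i+\rho|x_i)\le F_0(\theta_i|x_i)$, so (A4) and (C1) make the integrand at least $\min(\rho,\omega)/K$. Thus $\mu\gtrsim\min(\rho,\omega)$.

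It remains to prove that, in each arm,
$$\sum_i(\hat a_i-a_i^*)=O_p(p\log^3n). \tag{A5}$$

*Decomposition of the error.* For good $x_i$ and $t\le\theta_i$,
$$|R_{i\gamma_j}(t)-R_i^*(t)|\le|D_j(t|x_i)|+|D_j(\theta_i|x_i)|\lesssim2^{-j}. \tag{A6}$$
For large $A_2$, the truncation in $h_{i\gamma_j}$ is therefore inactive. Moreover, (A6) with $j=J$ and the continuity of $R_i^*$ give
$$a_i^*=W_m\,\mathbb I(Y_i>\theta_i)+B_i(R_{i\gamma_J})+O(1/n).$$
We telescope from $\gamma_0=\emptyset$ to $\gamma_J$, and bound the contribution of each bad subject by a constant. This gives
$$\Big|\sum_i(\hat a_i-a_i^*)\Big|\lesssim1+N+\sum_{j=1}^J2^{-j}\Big|\sum_iB_i(h_{i\gamma_j})\Big|. \tag{A7}$$

*Balance.* Any subject multiplies $\Psi$ by at most $e$. By Lemma 2, the product of $\Psi$ and $\exp(-\text{number of bad subjects so far})$ is a supermartingale. Hence the final value satisfies $\Psi\le ne^N$ with probability at least $1-1/n$. Keeping one term in (4), we obtain on this event
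$$\Big|\sum_iB_i(h_{i\gamma_j})\Big|\lesssim2^jp\log n+N+\sum_{i\text{ good}}V_{i\gamma_j},\qquad 1\le j\le J. \tag{A8}$$

Let $x_i$ be good. By (C2), the conditional subdistribution of censoring times below $y_{s_M}$ is at most $K\,d\Lambda$. By (C1) and (A4), the conditional law of $\theta_i$ is at most $\{K/(2\omega)\}\,d\Lambda$. Combining (A6), for depths $j$ and $j-1$, with the third bound of Lemma 1 gives
$$\mathbb E\sum_{i\text{ good}}V_{i\gamma_j}\lesssim n\,4^j\chi_j^2=2^jp\log^2n.$$
Substitute (A8) into (A7). The resulting bound has expectation $\lesssim Jp\log^2n$, so Markov's inequality gives (A5).

We have shown that $\mathcal T=\mu+O_p(n^{-1/2}+p\log^3n/n)$. Choosing first $A_3$ and then $A$ large enough proves the theorem. ∎

**Proof of Proposition 1.** Use the score $\mathbb I(Y_i>\theta_i)$ in place of $\hat a_i$. Given the first half, $\mathcal T$ is an average of bounded independent variables with mean
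$$\tfrac12\,\mathbb E\left[\mathbb P(C_i>\theta_i|x_i,\theta_i)\{F_0(\theta_i|x_i)-F_1(\theta_i|x_i)\}\right].$$
This is zero under $H_0$. Under $H_1(\rho)$ it is $\gtrsim\min(\rho,\omega)$, as above, because the first factor is at least $\kappa$ for good $x_i$. Rejecting when $\mathcal T$ exceeds a large multiple of $n^{-1/2}$ gives $\rho_n^*\lesssim n^{-1/2}$.

Conversely, take $C=\infty$ and $T\sim N(\rho z,1)$. The Kullback–Leibler divergence of the sample from the case $\rho=0$ is $n\rho^2/4$. Pinsker's inequality gives $\rho_n^*\gtrsim n^{-1/2}$. ∎

### A.2. The Minimax Lower Bound

**Proof of Theorem 2.** The term $n^{-1/2}$ was obtained in the last proof, so we may assume $p\ge\sqrt n$. Notation here is local. Put
$$d=\lceil\log n\rceil,\qquad m=\lfloor p/d\rfloor,\qquad \ell=\frac{m}{200\,dn}.$$
Let $x$ encode the main effects of $d$ independent factors, each uniform on $m$ levels. This uses $1+d(m-1)\le p$ coordinates. The others are set to zero.

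*Construction.* Divide $[0,\infty)$ into windows of length $(5d+1)\ell$. Draw an independent fair bit for every combination of window, factor, and level. In a given window, let $\xi=\xi(x)\in\{0,\ldots,d\}$ be the sum of the bits at the $d$ levels of $x$. For fixed bits, $\xi$ is linear in $x$.

Split the window into five consecutive pieces, and define a hazard $\lambda(t|x)$ as follows.

| Piece | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Length | $(d+\xi)\ell$ | $d\ell$ | $\ell$ | $d\ell$ | $(2d-\xi)\ell$ |
| Hazard $\lambda$ | $d/(d+\xi)$ | $1$ | $2$ | $1$ | $d/(2d-\xi)$ |

Let $I_3(t|x)$ be the indicator of the third piece, and let $u$ be the distance from $t$ to the start of its window. Define
$$g(t)=\frac\ell4\sin\frac{\pi u}{\ell}\ \mathbb I\{2d\ell\le u\le(3d+1)\ell\}.$$
This function is continuous and does not depend on $x$. For every $\xi$, its support contains piece 3 and is contained in pieces 2 to 4. On piece 3 its sign is $(-1)^\xi$. Consequently,
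$$\lambda\,(-1)^\xi g=(-1)^\xi g+|g|\,I_3. \tag{A9}$$

We specify each law by its failure hazard and its at-risk probability $\mathbb P(Y>t|x,z)$:
$$\begin{array}{lll}\text{null:}&\lambda,&e^{-3t}\{1-z(-1)^\xi g\};\\[2pt]\text{alternative:}&\lambda-z|g|I_3,&e^{-3t}.\end{array}$$
The censoring hazard is the hazard of $Y$ minus the failure hazard. Since $|g'|\le\pi/4$, it lies in $[0,4]$. The failure hazards lie in $[1/2,2]$. Thus (C1) and (C2) hold.

Within an arm, the cumulative hazard at the start of each piece does not depend on $x$. The starting time is affine in $\xi$, and so is the time needed to accumulate any further amount of hazard within the piece. For piece 3, this uses that $|g|$ has the same shape there for every $\xi$. Hence (1) holds for every value of the bits. The intercept is $O(1)$ and each other coefficient is $O(\ell)$, so (C3) holds as well.

Under the alternative, treatment never raises the hazard. It lowers the cumulative hazard by $\ell^2/(2\pi)$ in each window. There are $\gtrsim1/(d\ell)$ complete windows below $Q_0(\tau_a|x)$. The alternative therefore belongs to $H_1(\rho)$ with
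$$\rho\asymp\frac\ell d\asymp\frac{p}{n\log^3n}.$$

*Comparison of the mixtures.* Let $p_0$ and $p_1$ be the conditional densities of $(Y,\Delta)$ under the null and the alternative. Applying (A9) to the failure subdensity, and differentiating the at-risk probability, we find
$$p_0(t,\Delta|x,z)=p_1(t,\Delta|x,z)+(-1)^\xi\,G(t,\Delta,z), \tag{A10}$$
where $G$ does not depend on the bits. Both terms involve the bits only through the value of $\xi(x)$ in the window containing $t$.

Let $\mathcal E$ be the event that every subject has a factor level shared by no other subject whose $Y$ falls in the same window. This event depends only on the data. Fix a sample in $\mathcal E$, and expand the product of (A10) over the subjects. A term containing the factor $(-1)^{\xi}G$ of subject $i$ changes sign when the bit at an unshared level of subject $i$ is flipped. Its average over the bits is zero. The two mixture densities are therefore equal on $\mathcal E$, and their total variation distance is at most the probability of $\mathcal E^c$ under the alternative.

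Under the alternative, the $Y_i$ are exponential with rate 3 and independent of the covariates. A window has probability at most $18d\ell$. Suppose subject $i$ shares its window with $N_i$ others. Given the $Y$'s, the probability that it has no unshared level is at most $(N_i/m)^d$. Expanding the $d$th power of a sum of independent indicators gives
$$\mathbb EN_i^d\le(18nd\ell+d)^d\le(m/10)^d.$$
Thus $\mathbb P(\mathcal E^c)\le n10^{-d}\le1/n$. Every test of size at most $\alpha$ has power at most $\alpha+1/n<1-\alpha$ at one of these alternatives. ∎

### A.3. Polynomial-Time Tests

**Proof of Theorem 3.** Put
$$d=p-1,\qquad k=\lfloor n^{\epsilon/2}\rfloor,\qquad \ell=\frac1{12}\sqrt{\frac d{kn}},\qquad \sigma^2=\frac1{36n}.$$
We transform $n$ pairs from the problem in (H) into a censored sample. Up to $o(1)$ in total variation, the planted case will give a sample from $P_{0,b}$, and the uniform case a sample from $P_{1,b}$, where $b\sim N(0,I_d)$.

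Hiding a fine oscillation in an unknown Gaussian direction is the idea of Diakonikolas, Kane & Stewart (2017) and Bruna et al. (2021). Here the direction is a regression coefficient, about which least squares is informative, so the reduction must reproduce that information as well. We do this with a covariance correction of the kind used by Peikert (2010).

*A Gaussian secret.* Draw $R$ distributed as the norm of a $N(0,(4k/d)I_d)$ vector. With probability tending to one, $R^2\ge k$. Append $d-k$ independent standard normal coordinates to every $w_i$. Add $\sqrt{R^2-k}$ times coordinate $k+1$ to $t_i$, modulo 1. Then apply one uniformly random rotation to all the $w_i$.

The $w_i$ are now independent $N(0,I_d)$ vectors. In the uniform case, the $t_i$ are still uniform and independent of them. In the planted case, the secret vector has norm $R$ and a uniform direction. Since $4k\ell^2/d=\sigma^2$, we have, up to $o(1)$ in total variation,
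$$t_i=w_i^T\zeta/\ell+\nu_i\pmod1,$$
where $\zeta\sim N(0,\sigma^2I_d)$ is independent of the $w_i$ and the $\nu_i$. In the uniform case, let $\zeta$ denote an independent vector with this law. It is used only in the analysis.

*Removing the phase noise.* Define $\tilde q_z$ by multiplying the coefficient of $\exp\{2\pi\mathrm i(ju+j'u')\}$ in $q_z$ by $\exp\{2\pi^2(j+j')^2/400\}$. Then
$$\mathbb E\,\tilde q_z(u-\nu_i,u'-\nu_i)=q_z(u,u').$$
We have $1/4\le q_z\le9/4$ and
$$|\tilde q_z-q_z|\le(e^{\pi^2/200}-1)+\tfrac18(e^{\pi^2/50}-1)<0.1.$$
Hence $0<\tilde q_z<3$.

*Generating the sample.* Let $X$ be the $2n\times d$ matrix in which each $w_i^T$ appears twice. With probability tending to one, $\|X\|^2\le18n$, so that $\Sigma=\tfrac12I_{2n}-\sigma^2XX^T$ is positive semidefinite. If this fails, or if $R^2<k$, output an arbitrary sample.

Draw $(g_i,g_i')_{i\le n}\sim N(0,\Sigma)$ and fair coins $z_i$. For each $i$, use rejection sampling to draw $(r_i,r_i')$ from the density proportional to
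$$\pi^{-1}\exp\{-(r-g_i)^2-(r'-g_i')^2\}\ \tilde q_{z_i}(r/\ell-t_i,\ r'/\ell-t_i). \tag{A11}$$
Finally, draw $b'\sim N(0,I_d)$, set $T_i=r_i+w_i^Tb'$ and $C_i=r_i'+w_i^Tb'$, and output the censored observations.

The constant term of the trigonometric polynomial $\tilde q_z$ is 1. The integral of (A11) is therefore $1+O\{\exp(-\pi^2/\ell^2)\}$. Since $\ell^{-2}\ge k$, dropping all $n$ normalizing constants changes the joint density by a uniform factor $1+o(1)$. Each proposal is accepted with probability about $1/3$. Stopping after $n$ proposals per subject thus has a negligible effect and makes the running time polynomial.

*The law of the output.* Condition on the $w_i$ and $z_i$. Write $\boldsymbol r=(r_i,r_i')_{i\le n}$ and $\boldsymbol e=(e_i,e_i')_{i\le n}=\boldsymbol r-X\zeta$, and let $\phi_V$ denote the $N(0,V)$ density. Integrate out the $(g_i,g_i')$, and also the $\nu_i$ or the uniform $t_i$. Up to a factor $1+o(1)$, the joint density of $(\zeta,\boldsymbol e)$ is
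$$\phi_{\sigma^2I}(\zeta)\ \phi_{I-\sigma^2XX^T}(\boldsymbol e+X\zeta)\ \prod_i\Pi_i(e_i,e_i').$$
In the planted case, $\Pi_i=q_{z_i}(e_i/\ell,e_i'/\ell)$. In the uniform case, averaging over $t_i$ retains only the terms with $j+j'=0$. These terms are the same for $\tilde q_z$ and $q_z$, and they depend only on $r_i'-r_i=e_i'-e_i$. Thus $\Pi_i$ is the factor in braces in (5).

Integrating out $\zeta$ gives $\phi_I(\boldsymbol e)\prod_i\Pi_i$. Up to $o(1)$ in total variation, the pairs $(e_i,e_i')$ are therefore independent of one another and of the $w_i$, given the $z_i$. They have the error law of $P_{0,b}$ in the planted case, and the law (5) in the uniform case.

The generated times are $\boldsymbol e+X(\zeta+b')$. Given all the other variables, $\zeta+b'$ has law $N(\zeta,I_d)$, which is within $\|\zeta\|$ of $N(0,I_d)$ in total variation. Also $\mathbb E\|\zeta\|\le\sqrt{p/n}\to0$. We may thus replace $\zeta+b'$ by an independent $b\sim N(0,I_d)$.

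By Section 3, replacing the censored observations from (5) by those from $P_{1,b}$ costs at most $n\exp(-2\pi^2/\ell^2)=o(1)$. Moreover, $\|b\|\le n/2$ with probability tending to one. For such $b$, the law $P_{0,b}$ lies in $H_0$, and $P_{1,b}$ lies in $H_1(\rho)$ because $\ell/\rho\to\infty$.

Suppose a polynomial-time test had size at most $\alpha$ and, along a subsequence, minimum power exceeding $\alpha$ by a constant. Applied to the output, it would distinguish the two cases with constant advantage. Since $n$ is polynomial in $k$, this contradicts (H). ∎

**Proof of Proposition 2.** Form disjoint pairs from the first half of the sample, and keep the pairs with both members in the control arm. With $e_i(b')=Y_i-w_i^Tb'$, let $\tilde b$ minimize the sum over these pairs of the Gehan loss (Fygenson & Ritov, 1994),
$$\Delta_1\{e_2(b')-e_1(b')\}_++\Delta_2\{e_1(b')-e_2(b')\}_+.$$
This is a linear program. The loss is a convex, 1-Lipschitz function of $u=(w_1-w_2)^T(b'-b)$.

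Given $(w_1,w_2)$, its expected derivative at $u=0$ vanishes. Indeed, the two errors have the same hazard, so each subject is equally likely to be seen to fail while the other is at risk. On $\Delta_1=\Delta_2=1$, the loss is $|e_1(b)-e_2(b)-u|$. By (C1) and (C2), the difference $e_1(b)-e_2(b)$ has a conditional subdensity on this event that is bounded below near zero. The expected excess loss is therefore $\gtrsim\mathbb E\min(u^2,1)$. By (C4), this is $\gtrsim\|b'-b\|^2$ when $\|b'-b\|$ is small.

By symmetrization and contraction, the centred average excess loss has expected supremum $\lesssim r\sqrt{p/n}$ over $\|b'-b\|\le r$. Convexity now gives $\|\tilde b-b\|=O_p(\sqrt{p/n})$.

In each arm of the second half, compute the Nelson–Aalen estimator $\tilde\Lambda_z$ from the residuals $e_i(\tilde b)$. Let $\Lambda_z$ be the cumulative hazard of the error, and let $t_b$ be its $\tau_b$ quantile in the control arm. The conditional failure and censoring subdensities of $e_i(b)$ are bounded up to $t_b+(\tau_U-\tau_b)/K$. Replacing $b$ by $\tilde b$ therefore changes their subdistribution functions on $(-\infty,t_b]$ by $\lesssim\|\tilde b-b\|$. Sampling adds $O_p(n^{-1/2})$, by the Dvoretzky–Kiefer–Wolfowitz inequality. The at-risk probability is at least $\kappa$ on this range, so integration by parts gives
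$$\sup_{t\le t_b}|\tilde\Lambda_z(t)-\Lambda_z(t)|=O_p\big(\sqrt{p/n}\big).$$

Let $\tilde t$ be the first time at which $\tilde\Lambda_0$ reaches $-\log(1-\tau_*)$. With probability tending to one, $[\tilde t,\tilde t+\omega]$ lies between the $\tau_a$ and $\tau_b$ quantiles of the control error. Then $\Lambda_0(\tilde t)-\Lambda_1(\tilde t)$ is zero under $H_0$ and at least $\min(\rho,\omega)/K$ under $H_1(\rho)$. Rejecting when $\tilde\Lambda_0(\tilde t)-\tilde\Lambda_1(\tilde t)$ exceeds a large multiple of $\sqrt{p/n}$ gives the required test. ∎
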